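\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite,enumerate}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{pro}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defi}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ray}[1]{\|#1\|_{\mathrm{ray}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Inability of stable feature extractors\\ to be affine covariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{~}
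\authorrunning{~}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Many architectures deal with scalings and shears by giving up a bounded
receptive field: filters are replicated over a transformation group, pooled
over it, or adapted to the image. We ask whether such networks can remain
\emph{stable}, that is, Lipschitz continuous in $L^p$, as ordinary CNNs are.
We prove that for the affine group they cannot. A feature extractor that is
covariant to volume-preserving affine maps, is stable for some $p<\infty$,
and depends continuously on image averages along rays from each point
\emph{is a pointwise non-linearity}. Depth, number of channels and receptive
field size are unrestricted. The obstruction is a Besicovitch set. For
networks made of transformed copies of a planar CNN, we show that a subgroup
of $GL_2(\R)$ admits stable covariance for $2<p<\infty$ \emph{if and only if
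it is solvable}. We also show that covering all area-preserving distortions up
to aspect ratio $K$ gives \emph{every} non-constant planar CNN a Lipschitz
constant of order $K$ in $L^1$, $\log K$ in $L^2$ and $(\log K)^{1/p}$ in
$L^p$, $p>2$.
\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) combine two useful properties. They are
\emph{covariant} to translations, and they are \emph{stable}: the distance
between two feature maps is at most a constant times the distance between the
images. For rotations both properties can be kept \cite{Mallat,BM}. A change
of viewpoint, however, acts locally as a general affine transformation.

Jansson, Maydanskiy, Finnveden and Lindeberg \cite{JMFL} showed that CNN
feature maps cannot be aligned by a spatial transformation after a scaling or
a shear. Their proof depends on a bounded receptive field, and the usual
remedies remove this bound. One can use a channel for each transformed copy of
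a filter \cite{CW,MRL,Lin23}, pool over such channels \cite{JL}, or adapt the
receptive field to the image \cite{LG,Dai}. Max pooling over the whole affine
group does give feature maps that can be aligned exactly. This leaves open
whether \emph{any} construction can do for affine transformations what CNNs do
for translations, by being both covariant and stable.

Here, we show that the answer is no, under a weak continuity assumption that
does not bound the receptive field. For any such extractor that is not
pointwise, and that covers distortions up to aspect ratio $K$, there is an
image in which a change on a set of area $A$ alters the features by a fixed
amount on a set of area at least $cA\log K$ (Theorem~\ref{thm:main}). Stable
affine-covariant features are therefore pointwise
(Corollary~\ref{cor:main}). For planar CNNs we find the exact growth of the
Lipschitz constant (Theorem~\ref{thm:rates}), and we show that the groups
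allowing stable covariance are exactly the solvable ones
(Theorem~\ref{thm:groups}). Scalings, and shears along a fixed axis, thus
behave quite differently from general affine maps, although all three are
ruled out in \cite{JMFL}.

The closest earlier result is by Sergeant-Perthuis et al.\ \cite{SMBO}. They
prove, with no locality assumption, that Lipschitz operators on $L^p$
commuting with \emph{all diffeomorphisms} are pointwise, and they raise the
question of smaller groups. Their proof uses compactly supported
diffeomorphisms, which the affine group lacks. The existence of continuous
wavelet transforms over a matrix group, which concerns linear isometries of
$L^2$, is studied in \cite{LWWW}. Known stability bounds for max pooling over
group actions \cite{CIMP,KMPV} concern individual pooled coefficients, or
finitely many of them, rather than whole feature maps.

Our geometric tools come from harmonic analysis. The use of Besicovitch sets
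against $L^p$ bounds is classical \cite{Fef}, and we adapt constructions of
Keich \cite{Keich} and of Bateman and Katz \cite{BK}. These were designed for
positive averaging operators. Our contribution is to show that neither
cancellation in the filters, nor non-linearity, nor adaptation to the image
can remove the obstruction.

\section{Preliminaries}

\subsection{Images and feature extractors}

An \textbf{image} is an element of $V=C_0(\R^N)$, $N\ge2$, the continuous
functions vanishing at infinity. We write $C_c$ for the compactly supported
images, $B_r$ for the ball of radius $r$ around the origin and $|E|$ for
Lebesgue measure. Throughout, $1\le p<\infty$.

Following \cite{JMFL}, we describe a translation-covariant \textbf{feature
extractor} $\La$ by its \textbf{generator} $\mu:V\to\R$, so that
$\La f(x)=\mu(f(x+\cdot))$. We take $\mu$ to be continuous in the supremum
norm. The extractor is \textbf{pointwise} if $\mu(f)$ depends only on $f(0)$.
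For $h\in GL_N=GL_N(\R)$, the \textbf{transformed extractor} is
\begin{equation}
\La_h f(x)=\mu\bigl(f(x+h\,\cdot)\bigr).
\end{equation}
With $\mathcal T_hf=f\circ h^{-1}$ we have
$\La_h=\mathcal T_h\La\mathcal T_h^{-1}$, so $\La_h=\La$ says that feature
maps can be aligned by a purely spatial transformation. The volume-preserving
maps of aspect ratio at most $K$ form the set
\[
H_K=\{h\in SL_N:\ \|h\|\,\|h^{-1}\|\le K\}.
\]

\subsection{Continuous model of a CNN}

By a \textbf{CNN} we mean one output channel of the model in \cite{JMFL}. It
has finitely many layers and channels, integrable compactly supported filters,
biases and Lipschitz non-linearities. We assume that the first-layer filters
$\la_1,\dots,\la_M$ are bounded. By induction over the layers, there are a
finite compactly supported measure $\nu$ and constants $C,r$ with
\begin{equation}\label{eq:cnn}
|\mu(f)-\mu(g)|\le\sum_{c=1}^M\int|\la_c\star(f-g)|\,d\nu
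\le C\int_{B_r}|f-g|.
\end{equation}

\subsection{Covariance and stability}

A multi-channel extractor $\boldsymbol\La$ has a generator
$\boldsymbol\mu:V\to Y$, where $Y$ is a normed space of any dimension. Its
\textbf{channels} are the extractors generated by $\pi\circ\boldsymbol\mu$,
with $\pi:Y\to\R$ 1-Lipschitz.

\begin{defi}
The extractor $\boldsymbol\La$ is \textbf{covariant} to a group
$H\subset GL_N$ if there are isometries $\rho_h$ of $Y$ with
$\boldsymbol\mu(f\circ h)=\rho_h(\boldsymbol\mu(f))$ for all $h\in H$ and
$f\in V$. It is \textbf{$L^p$-stable} if, for some $L<\infty$ and all
$f,g\in C_c$,
\[
\|\boldsymbol\La f-\boldsymbol\La g\|_{L^p(\R^N;Y)}\le L\|f-g\|_p .
\]
\end{defi}

This includes purely spatial alignment, where $\rho_h$ is the identity, and
the channel permutations of group-convolutional networks. A single quantity
controls all these cases.

\begin{defi}
For a scalar extractor $\La$ and a set $H\subset GL_N$, the \textbf{stability
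constant} $L_p(\La,H)$ is the least $L\in[0,\infty]$ such that
\[
\Bigl\|\sup_{h\in H}|\La_hf-\La_hg|\Bigr\|_p\le L\|f-g\|_p
\qquad\text{for all } f,g\in C_c.
\]
\end{defi}

A supremum of continuous functions equals the supremum of a countable
subfamily, so it is enough to test finite subsets of $H$.

\begin{lem}\label{lem:channel}
Let $H$ be a group. Every channel $\La$ of an $H$-covariant $L^p$-stable
extractor has $L_p(\La,H)<\infty$. Conversely, if a CNN $\La$ has
$L_p(\La,H)<\infty$, then the stack $(\La_h)_{h\in H}$, with
$Y=\ell^\infty(H)$, and the max-pooled extractor $\sup_{h\in H}\La_h$ are
$H$-covariant and $L^p$-stable.
\end{lem}

\begin{proof}
The first claim follows from
$|\La_hf(x)-\La_hg(x)|\le\|\boldsymbol\La f(x)-\boldsymbol\La g(x)\|_Y$. For
the second, $H$ permutes the entries of the stack, and taking the supremum is
1-Lipschitz on $\ell^\infty(H)$. \qed
\end{proof}

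\subsection{Ray continuity}

Some link between a feature and its position has to be assumed. For example,
the global normalization $f\mapsto f/\max(1,\|f\|_2)$ is $L^2$-stable and
$SL_N$-covariant. We use a condition that refers to no length scale. Let
\begin{equation}
\ray{f}=\sup_{w\in\R^N}\Bigl|\int_0^1f(tw)\,dt\Bigr| .
\end{equation}
Then $\ray{f\circ h}=\ray f\le\|f\|_\infty$ for all $h\in GL_N$.

\begin{defi}
An extractor is \textbf{ray-continuous} if $\mu(f_n)\to\mu(f)$ whenever the
images $f_n$ are uniformly bounded and $\ray{f_n-f}\to0$.
\end{defi}

Thus, two images must give nearly the same feature at a point if they have
nearly the same average along \emph{every} segment starting at that point.

\begin{lem}\label{lem:ray}
Let $\mu$ generate a CNN and let $\Gamma:\ell^\infty(GL_N)\to\R$ be any
continuous map. Then $f\mapsto\Gamma\bigl((\mu(f\circ h))_{h\in GL_N}\bigr)$
generates a ray-continuous extractor.
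\end{lem}

\begin{proof}
For $\phi\in C^1_c$, polar coordinates and a radial integration by parts give
$|\langle\phi,f\circ h\rangle|\le C_\phi\ray f$. By density,
$\sup_h|\langle\phi,(f_n-f)\circ h\rangle|\to0$ for all $\phi\in L^1$ and all
sequences $f_n$ as in the definition. Now (\ref{eq:cnn}) and dominated
convergence give $\sup_h|\mu(f_n\circ h)-\mu(f\circ h)|\to0$. \qed
\end{proof}

The class therefore contains all CNNs, max pooling over any set of scales and
shapes, and any continuous rule for selecting or weighting affine receptive
fields. It does not, in general, contain operators that apply a non-linearity
to raw pixel values and average afterwards.

\section{Intuition and outline of proof}

\subsection{Intuition}

Call a function of the form $u(x\cdot e)$ a \emph{ridge}. There are three
ideas behind the results.
\begin{enumerate}[(i)]
\item Many thin affine copies of an object can be made to overlap heavily
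inside a band while staying far apart outside it. One small change in the band
is then seen by all the copies. The features change at every copy, but the
change in the image is paid for only once.
\item In the frame of any one copy, this change looks like a ridge. A stable
covariant extractor must therefore ignore ridges. The affine group produces
ridges of every orientation, and, as in tomography, every image can be
assembled from these. No spatial structure is left to respond to.
\item A group that fixes a direction produces ridges of one orientation only,
and a derivative filter ignores those.
\end{enumerate}

\subsection{Outline of proof}

\subsubsection{Single-layer case}
For a linear filter, the stability constant is the norm of a maximal operator.
We bound it for the triangular group (Lemma~\ref{lem:triangular}). For a
non-solvable group, repeated stretching collapses the filter onto segments in
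a Cantor set of directions, and the operator is unbounded
(Proposition~\ref{pro:single}).

\subsubsection{Multi-layer case}
A thresholded network may ignore all small perturbations of a blank image. In
white noise, however, every pattern occurs, with the same law in every
volume-preserving frame. Linearizing around white noise gives a single filter
that is at least as stable as the network (Proposition~\ref{pro:linear}).

\subsubsection{General case}
An adaptive extractor may saturate on white noise, so we build sparse images
directly. We show that a stable extractor allows a ridge to be added to any
image, up to an error far out along the ridge (Lemma~\ref{lem:ridge}). We then
add many weak ridges of different orientations, so that each ray meets only a
few of these errors.

\section{Covariance and stability in the single-layer case}\label{sec:single}

For a bounded compactly supported filter $\psi\neq0$, the stability constant
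of the extractor generated by $\langle\psi,f\rangle$ is the $L^p$ operator
norm $\|M_{\psi,H}\|_p$ of
\begin{equation}
M_{\psi,H}G(x)=\sup_{h\in H}\Bigl|\int\psi(y)\,G(x+hy)\,dy\Bigr| .
\end{equation}
In this section $N=2$. The \textbf{profile} of $\psi$ for a linear form
$\ell\ne0$ is the function $\kappa$ on $\R$ with
$\int\psi(y)\varphi(\ell(y))\,dy=\int\kappa\varphi$ for all continuous
$\varphi$. We have $\hat\kappa(s)=\hat\psi(s\ell)$, and $\hat\psi$ is
analytic. Its lowest non-zero Taylor term vanishes on finitely many lines, so
\emph{$\kappa\neq0$ for all but finitely many directions of $\ell$}.

\subsection{Derivative filters are stable over the triangular group}

The following is a variant of Bourgain's estimate for the directional maximal
function on one frequency annulus, see \cite[Proposition 3.1]{LL}.

\begin{lem}\label{lem:triangular}
Let $H$ be the group of invertible lower triangular matrices and let
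$\psi=\partial_2\phi$, with $\phi\in C^2$ supported in $[-r,r]^2$. For $p>2$,
the norm $\|M_{\psi,H}\|_p$ is bounded in terms of $p$, $r$ and
$\|\phi\|_{C^2}$.
\end{lem}

\begin{proof}
Let $g=\left(\begin{smallmatrix}a&0\\u&b\end{smallmatrix}\right)$ with
$|a|\le1$. Put $R=\max(1,|u|,|b|)$ and
\[
I_g(z)=\int\psi(z+gy)\,\psi(y)\,dy .
\]
This vanishes unless $|z_1|\le2r$ and $|z_2|\le3rR$. We have
\[
b\,\psi(z+gy)=\partial_{y_2}[\phi(z+gy)],\qquad
u\,\psi(z+gy)=\partial_{y_1}[\phi(z+gy)]-a\,(\partial_1\phi)(z+gy).
\]
If $R>1$, one of these identities and an integration by parts gain a factor
$1/R$. The set of $y\in[-r,r]^2$ with $|z_2+uy_1+by_2|\le r$ has area at most
$4r^2/R$. Hence $|I_g(z)|\le CR^{-2}$ and, uniformly in $g$,
\[
|I_g(z)|\le\Theta(z):=C'\,1_{\{|z_1|\le2r\}}(1+|z_2|)^{-2},
\qquad\Theta\in L^1 .
\]

Replace $H$ by a finite subset, and let $E=\{M_{\psi,H}G>t\}$ with $G\in C_c$.
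For $x\in E$, choose a maximizing $h_x$ measurably, and set
$\psi_x=|\det h_x|^{-1}\psi(h_x^{-1}(\cdot-x))$. If
$|(h_{x'})_{11}|\le|(h_x)_{11}|$, then taking $g=h_x^{-1}h_{x'}$ gives
\[
|\langle\psi_x,\psi_{x'}\rangle|\le
|\det h_x|^{-1}\,\Theta\bigl(h_x^{-1}(x'-x)\bigr).
\]
By symmetry,
$\int_E\int_E|\langle\psi_x,\psi_{x'}\rangle|\le2\|\Theta\|_1|E|$. With
suitable signs,
\[
t|E|\le\Bigl\langle G,\int_E\pm\psi_x\,dx\Bigr\rangle
\le\|G\|_2\,(2\|\Theta\|_1|E|)^{1/2}.
\]
So $M_{\psi,H}$ is of weak type $(2,2)$. It is bounded on $L^\infty$, and
Marcinkiewicz interpolation finishes the proof. \qed
\end{proof}

\subsection{Uncountably many directions cause instability}

\begin{lem}\label{lem:directions}
Let $\kappa\ne0$ be a bounded, compactly supported, possibly complex function
on $\R$. Let $\Omega\subset\R^2$ be a closed set of vectors with uncountably
many directions. Then the operator
\[
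G\mapsto\sup_{w\in\Omega}\Bigl|\int\kappa(t)\,G(\cdot+tw)\,dt\Bigr|
\]
is unbounded on $L^p(\R^2)$ for every $p<\infty$.
\end{lem}

For positive averages, results of this type are due to Bateman and Katz
\cite{BK} and Bateman \cite{Bat}. Appendix~\ref{app:random} gives a short
proof, based on their random construction, that allows cancellation in
$\kappa$.

\subsection{Lower bounds for a finite range of distortions}

We use the standard radial test functions for Kakeya maximal operators
(cf.\ \cite{Cor}), placed so that the filter cannot cancel them.

\begin{lem}\label{lem:radial}
There is $c>0$ such that, for large $K$, $\|M_{\psi,H_K}\|_p\ge cK^{2/p-1}$
for $1\le p<2$, and $\|M_{\psi,H_K}\|_2\ge c\log K$.
\end{lem}

\begin{proof}
Let $\supp\psi\subset B_r$. After rotating $\psi$, the profile
$\kappa(t)=\int\psi(t,y_2)\,dy_2$ has a Lebesgue point $a\ne0$ with
$\kappa(a)\ne0$. Let $|x|=|a|s$ with $1\le s\le\sqrt K$. Choose a rotation $Q$
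with $x=-as\,Q(1,0)^T$, and put $h=Q\,\mathrm{diag}(s,1/s)\in H_K$. With
$t=y_1-a$ and $|y_2|\le r$,
\[
|x+hy|=s\varrho,\qquad\varrho=(t^2+s^{-4}y_2^2)^{1/2},\qquad
0\le\varrho-|t|\le rs^{-2}.
\]

For $p<2$, take $G(z)=(1-|z|\sqrt K/A)_+$ and $s\ge\sqrt K/2$, and put
$\delta=A/(s\sqrt K)$. Then $G(x+hy)$ vanishes for $|t|>\delta$ and is within
$2r/A$ of $(1-|t|/\delta)_+$. The response $\int\psi(y)G(x+hy)\,dy$ is thus
$\delta\,(\kappa(a)+o(1)+O(1/A))$ as $K\to\infty$. For a large fixed $A$, its
modulus is at least $c/K$ on an area of order $K$, while
$\|G\|_p\le CK^{-1/p}$.

For $p=2$, take $G(z)=(\max(|z|,K^{-1/2})^{-1}-1)_+$, so that
$\|G\|_2^2\le C\log K$. The function $sG(x+hy)$ vanishes for $|t|\ge1/s$. For
$|t|\le s^{-2}$ it is at most $1/\varrho$. In between, it is within
$s+rs^{-2}t^{-2}$ of $1/|t|$. Both of these bounds have integral $O(1)$ over
the corresponding part of $B_r$. So the response is
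\[
\frac1s\Bigl(\int_{s^{-2}\le|t|\le s^{-1}}\kappa(a+t)\frac{dt}{|t|}+O(1)\Bigr)
=\frac{\log s}{s}\bigl(2\kappa(a)+o(1)\bigr)
\]
as $s\to\infty$, uniformly in $K$. Integrating over $x$ gives
$\|M_{\psi,H_K}G\|_2^2\ge c(\log K)^3$. \qed
\end{proof}

\subsection{Conclusions in the single-layer case}

We recall the standard alternative for a subgroup $H\subset GL_2$ acting on
the hyperbolic plane \cite[Sections 5.1 and 5.3]{Beardon}. Suppose that $H$
has a finite orbit in the plane or on its boundary. Then it preserves an
interior point, a boundary point or a pair of boundary points. In a suitable
basis it consists, respectively, of
\begin{enumerate}[(a)]
\item scalar multiples of orthogonal matrices,
\item lower triangular matrices, or
\item diagonal and anti-diagonal matrices.
\end{enumerate}
These groups are solvable. Otherwise, $H$ contains two hyperbolic elements
with no common fixed point. High powers of these generate a free Schottky
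group, so $H$ is not solvable. The commutator subgroup $\Gamma$ of this
Schottky group lies in $H\cap SL_2$ and acts as a non-elementary Fuchsian
group. Its limit set is uncountable, and is contained in every non-empty
closed $\Gamma$-invariant set of lines through the origin.

\begin{pro}\label{pro:single}
If the subgroup $H\subset GL_2$ is not solvable, then $M_{\psi,H\cap SL_2}$ is
unbounded on $L^p$ for every $\psi\ne0$ and every $p<\infty$.
\end{pro}

\begin{proof}
Take $a\in\Gamma$ with eigenvalues $s>1$ and $1/s$. Then
$s^{-n}a^ny\to\ell(y)w$, where $aw=sw$ and $\ker\ell$ is the contracting line.
The $\Gamma$-orbit of this line is infinite. After conjugating $a$ in
$\Gamma$, we may therefore assume that the profile $\kappa$ of $\psi$ for
$\ell$ is non-zero. For $g\in\Gamma$ and $G\in C_c$,
\[
\int\psi(y)\,G(x+s^{-n}ga^ny)\,dy\longrightarrow\int\kappa(t)\,G(x+t\,gw)\,dt .
\]
By dilation, $M_{\psi,s^{-n}\Gamma}$ has the same norm as $M_{\psi,\Gamma}$.
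If this norm were finite, Fatou's lemma would bound the operator in
Lemma~\ref{lem:directions} with $\Omega=\overline{\Gamma w}$. Since
$s\Omega=\Omega$, the lines spanned by elements of $\Omega$ form a closed set.
This set is $\Gamma$-invariant and hence uncountable, which contradicts
Lemma~\ref{lem:directions}. \qed
\end{proof}

\section{Covariance and stability in the multi-layer case}

\subsection{Depth and non-linearity do not improve stability}

\begin{pro}\label{pro:linear}
For every non-constant CNN $\La$ on $\R^N$ there is a bounded compactly
supported filter $\psi\neq0$ such that
\[
\|M_{\psi,H}\|_p\le L_p(\La,H)\qquad\text{for all sets }H\subset SL_N
\text{ and all }p .
\]
\end{pro}

\begin{proof}
Let $W$ be white noise, that is, the isonormal Gaussian process on
$L^2(\R^N)$ \cite{Janson}. For an orthonormal basis $(e_i)$ contained in
$C_c$, put $W_n=\sum_{i\le n}W(e_i)e_i$. Then
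$\la_c\star W_n(z)=W(P_n\la_c(z-\cdot))$, where $P_n$ projects onto the span
of $e_1,\dots,e_n$. By (\ref{eq:cnn}), for $g\in C_c$ and $a>0$ the variables
$\mu(aW_n+g)$ converge in $L^2(\Prob)$. The limit, written $\mu(aW+g)$, does
not depend on the basis, and
\begin{equation}\label{eq:noise}
\E|\mu(aW+g)-\mu(g)|\le Ca,\qquad|\mu(aW+g)-\mu(aW)|\le C\int_{B_r}|g| .
\end{equation}

Suppose that $\mu(aW)$ is almost surely constant for every $a$. By the
Cameron--Martin theorem, $\mu(aW+g)$ equals the same constant. Letting $a\to0$
shows that $\mu$ is constant, which is excluded. So $\mu(aW)$ is non-constant
for some $a$. Replacing $\mu$ by $\mu(a\,\cdot)/a$ does not change the
stability constants, and we may take $a=1$.

For $\xi\in L^2$, the Cameron--Martin formula gives
\[
\E\bigl[\mu(W+tg)e^{iW(\xi)}\bigr]
=e^{-it\langle g,\xi\rangle-t^2\|g\|_2^2/2}\,
\E\bigl[\mu(W)e^{iW(\xi)+tW(g)}\bigr].
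\]
The derivative at $t=0$ is the bounded linear functional
\[
\ell_\xi(g)=\E\bigl[\mu(W)e^{iW(\xi)}\bigl(W(g)-i\langle g,\xi\rangle\bigr)\bigr].
\]
The derivative of $\xi\mapsto e^{\|\xi\|_2^2/2}\,\E[\mu(W)e^{iW(\xi)}]$ in
direction $g$ is $ie^{\|\xi\|_2^2/2}\ell_\xi(g)$. If all $\ell_\xi$ vanished,
$\mu(W)-\E\mu(W)$ would be orthogonal to all $e^{iW(\xi)}$, and hence zero. So
some $\ell_\xi$ has a non-zero real or imaginary part. Writing that part as
$\langle\psi,g\rangle$, we get
\begin{equation}\label{eq:psi}
|\langle\psi,g\rangle|\le\liminf_{t\downarrow0}\,t^{-1}\E|\mu(W+tg)-\mu(W)| .
\end{equation}
By (\ref{eq:noise}), $\psi$ is bounded and supported in $B_r$.

For $h\in SL_N$ and $x\in\R^N$, the functions $e_i(x+h\,\cdot)$ again form an
orthonormal basis. Thus $W_n(x+h\,\cdot)$ are the partial sums of another
white noise. Applying (\ref{eq:psi}) to $g=G(x+h\,\cdot)$, with $G\in C_c$,
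gives
\[
M_{\psi,H}G(x)\le\liminf_{t\downarrow0}\,\liminf_{n\to\infty}\,
t^{-1}\,\E\sup_{h\in H}\bigl|\La_h(W_n+tG)(x)-\La_hW_n(x)\bigr| .
\]
By Fatou's lemma and Minkowski's inequality, the right-hand side has $L^p$
norm at most $L_p(\La,H)\|G\|_p$. \qed
\end{proof}

\subsection{Conclusions in the multi-layer case}

\begin{thm}\label{thm:groups}
Let $H$ be any subgroup of $GL_2$ and let $2<p<\infty$. There is an
$H$-covariant $L^p$-stable extractor with a non-constant CNN among its
channels if and only if $H$ is solvable. If $H$ is not solvable, there is no
such extractor for any $1\le p<\infty$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:channel}, the question is whether $L_p(\La,H)<\infty$ for
some non-constant CNN. If $H$ is not solvable, Propositions~\ref{pro:single}
and \ref{pro:linear} exclude this.

If $H$ is solvable, it is of type (a), (b) or (c). For types (a) and (c),
inequality (\ref{eq:cnn}) bounds $\sup_h|\La_hf-\La_hg|$ by a multiple of the
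Hardy--Littlewood or the strong maximal function of $f-g$. Both are bounded on
$L^p$ for $p>1$ \cite{Stein}, so every CNN works. For type (b), take any CNN
whose first-layer filters are $\la_c=\partial_2\phi_c$ with
$\phi_c\in C_c^2$. By (\ref{eq:cnn}),
\[
\sup_{h\in H}|\La_hf-\La_hg|\le\sum_c\int M_{\la_c(z-\cdot),H}(f-g)\,d\nu(z),
\]
and Lemma~\ref{lem:triangular} applies uniformly for $z\in\supp\nu$. \qed
\end{proof}

In three dimensions even an abelian group can fail. An example is the Galilean
group, which models relative motion in video \cite{Lin23}.

\begin{pro}
Let $H$ consist of the maps $(x,t)\mapsto(x+vt,t)$ of $\R^2\times\R$, with
$v\in\R^2$. Then $L_p(\La,H)=\infty$ for every non-constant CNN and every $p$.
\end{pro}

\begin{proof}
Take $\psi$ from Proposition~\ref{pro:linear}. After a spatial rotation,
$\kappa(t)=\int\psi(x,t)e^{i\omega x_2}dx$ is non-zero for some $\omega$.
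Apply $M_{\psi,H}$ to $g(x_1/n,t)\,\theta(x_2/n)\,e^{i\omega x_2}$, with $g$
and $\theta$ continuous and compactly supported, and use the velocities
$(nv,0)$. At the point $(nX_1,nX_2,t)$, the modulus of the response tends to
$|\theta(X_2)\int\kappa(s)g(X_1+vs,t+s)\,ds|$. By Fatou's lemma, a bound for
$M_{\psi,H}$ would contradict Lemma~\ref{lem:directions} with
$\Omega=\R\times\{1\}$. \qed
\end{proof}

\section{Covariance and stability in the general case}

Now let $\La$ be any ray-continuous extractor on $\R^N$. Call two distinct
images $F,F'\in C_c$ an \textbf{$(\eps,c,K)$-unstable pair} if
\begin{equation}\label{eq:unstable}
\Bigl|\Bigl\{x:\sup_{h\in H_K}|\La_hF(x)-\La_hF'(x)|>\eps\Bigr\}\Bigr|
\ \ge\ c\,\log K\cdot\bigl|\{F\ne F'\}\bigr| .
\end{equation}
We will show that the following assumption makes $\La$ pointwise on the images
with $\|f\|_\infty<1$.
\begin{quote}
(S) For all $\eps,c>0$ there are arbitrarily large $K$ for which no two images
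bounded by $1$ form an $(\eps,c,K)$-unstable pair.
\end{quote}

\subsection{A Besicovitch set with prescribed overlap}

We need strips that overlap heavily above a given set, and that elsewhere are
disjoint and nearly invisible from one another.

\begin{lem}\label{lem:perron}
Let $J\subset\R$ be compact with positive diameter, and let $\delta>0$,
$R\ge1$ and $D\ge4R$. Let $U=\{s:\dist(s,J)\ge\delta\}$, and let $m_0$ be its
number of components. There is $C$ such that for every $n\ge1$ there are $2^n$
affine functions $y_j$, with slopes in $[0,C2^n]$, whose strips
$P_j=\{x\in\R^2:|x_2-y_j(x_1)|\le R\}$ have the following properties.
\begin{enumerate}[(i)]
\item The part of $\bigcup_jP_j$ in $J\times\R$ has area at most $C2^n/n$.
\item The sets $Q_j=P_j\cap(U\times\R)$ are pairwise disjoint.
\item For $z\in Q_j$ and $w\in\R^2$, the set of $t\in[0,1]$ with
$z+tw\in\bigcup_{i\ne j}Q_i$ has measure at most $10m_0R/D$.
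\end{enumerate}
\end{lem}

See Appendix~\ref{app:perron} for the proof.

\subsection{Stable extractors ignore ridges}

We first add a ridge in a region where the image is blank.

\begin{lem}\label{lem:blank}
Assume (S). Let $e$ be a unit vector, $f\in C_c$ and
$u\in C_c(\R\setminus\{0\})$, with $b=\max(\|f\|_\infty,\|u\|_\infty)<1$.
Suppose that $f(x)=0$ whenever $x\cdot e$ lies in some neighbourhood of
$\supp u$. Then for all $\varrho,\eps>0$ there are $f'\in C_c$ and a
continuous $\chi:\R^N\to[0,1]$, equal to $1$ on $B_\varrho$, such that
\[
\|f'\|_\infty\le b,\qquad|\mu(f')-\mu(f)|\le\eps,\qquad
\ray{f'-f-\chi\,u(x\cdot e)}\le\eps .
\]
\end{lem}

\begin{proof}
We may assume $u\ne0$, and we use orthonormal coordinates with $x\cdot e=x_1$.
Let $J=\supp u$. Choose $\delta$ so small that $[-\delta,\delta]\subset U$ and
that $f(x)=0$ for $x_1\notin U$. Choose $R\ge\varrho+2$ with
$\supp f\subset[-R,R]^N$. Let $\theta$ be continuous, with
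$1_{[1-R,R-1]^N}\le\theta\le1_{[-R,R]^N}$. For $D$ to be fixed below, take the
functions $y_j$ of Lemma~\ref{lem:perron} and put
\[
\Phi_j(x)=(x_1,\,x_2+y_j(x_1),\,x_3,\dots,x_N).
\]
The linear part $h_j$ of $\Phi_j$ is a shear in $H_{C4^n}$. Here and below,
$C$ is independent of $n$. Define
\[
F=\sum_jf\circ\Phi_j^{-1},\qquad\chi_0=\max_j\,\theta\circ\Phi_j^{-1},\qquad
F'=F+\chi_0\,u(x_1).
\]
By (ii), and since $J\cap U=\emptyset$, all the summands have disjoint
supports. So $F$ and $F'$ are bounded by $b$. By (i),
$|\{F\ne F'\}|\le C2^n/n$.

Let $0<\eta\le\min(\delta,1)$ and $z\in B_\eta$. Put
$F_{j,z}(y)=F(\Phi_j(z+y))$, and define $F'_{j,z}$ in the same way. Then
$\mu(F_{j,z})=\La_{h_j}F(\Phi_j(z))$, and likewise for $F'$. The first two
coordinates of $\Phi_j(z)$ lie in $Q_j$, so (iii) gives
\[
\ray{F_{j,z}-f}\le\|f(z+\cdot)-f\|_\infty+10m_0R/D .
\]
By ray continuity, we can fix $\eta$ and $D$ such that, for all $n$, $j$ and
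$z\in B_\eta$,
\begin{equation}\label{eq:view}
\ray{F_{j,z}-f}\le\tfrac\eps2,\qquad
|\mu(F_{j,z})-\mu(f)|\le\tfrac\eps2,\qquad
\|u(z_1+\cdot)-u\|_\infty\le\tfrac\eps2 .
\end{equation}

Suppose that $|\mu(F'_{j,z})-\mu(F_{j,z})|>\eps/2$ for all $n$, $j$ and
$z\in B_\eta$. The sets $\Phi_j(B_\eta)$ are disjoint. Their total volume
$2^n|B_\eta|$ is at least $n|B_\eta|/C$ times $|\{F\ne F'\}|$. Given a large
$K$, take the largest $n$ with $C4^n\le K$. Then $F,F'$ is an
$(\eps/2,c,K)$-unstable pair with $c$ independent of $K$, contradicting (S).

So $|\mu(F'_{j,z})-\mu(F_{j,z})|\le\eps/2$ for some $n$, $j$ and $z$. Set
$f'=F'_{j,z}$ and $\chi(y)=\chi_0(\Phi_j(z+y))$. Since
$f'(y)=F_{j,z}(y)+\chi(y)u(z_1+y_1)$, the claims follow from (\ref{eq:view}).
\qed
\end{proof}

For a general image, we make room for the ridge by interleaving the two in
thin bands. Ray averages barely register this.

\begin{lem}\label{lem:ridge}
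Assume (S). Let $e$ be a unit vector, $0<\tau<1$, $f\in C_c$ and
$u\in C_c(\R\setminus\{0\})$, with
\[
b=\max\bigl((1+\tau)\|f\|_\infty,\ 2\|u\|_\infty/\tau\bigr)<1 .
\]
For every $\eps>0$ there is $f'\in C_c$ with $\|f'\|_\infty\le b$ and
$|\mu(f')-\mu(f)|\le\eps$ such that, for all $w\in\R^N$,
\begin{equation}\label{eq:ridge}
\Bigl|\int_0^1\bigl(f'(tw)-f(tw)-u(tw\cdot e)\bigr)dt\Bigr|
\le\eps+\|u\|_\infty\,1_{\{|w\cdot e|<\eps|w|\}} .
\end{equation}
\end{lem}

\begin{proof}
Again let $x\cdot e=x_1$. Since $1/(1+\tau)+\tau/2<1$, there are continuous
$1$-periodic functions $\alpha,\beta\ge0$, with mean $1$ and disjoint
supports, such that $\alpha\le1+\tau$ and $\beta\le2/\tau$. Take
$\zeta\in C_c(\R\setminus\{0\})$ with $0\le\zeta\le1$ and $\zeta=1$ near
$\supp u$. Say $\zeta(s)=0$ unless $s_0\le|s|\le s_1$, where $s_0>0$. Put
\[
f_k(x)=f(x)\bigl[1+\zeta(x_1)(\alpha(kx_1)-1)\bigr],\qquad
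u_k(s)=u(s)\beta(ks).
\]
These are bounded by $b$, and $f_k$ vanishes for $x_1$ near $\supp u_k$.

We claim that $\ray{f_k-f}\to0$. The integral $\int_0^1(f_k-f)(tw)\,dt$
vanishes if $|w_1|<s_0$. It is $O(1/|w|)$ uniformly in $k$, because $f$ has
compact support. On each set $\{|w|\le T,\ |w_1|\ge s_0\}$ it tends to zero
uniformly. Indeed, the functions $t\mapsto f(tw)\zeta(tw_1)$ are
equicontinuous there, and $\alpha(ktw_1)-1$ has mean zero and period at most
$1/(ks_0)$. This proves the claim. Similarly, for $v=u$ and for $v=|u|$, the
integral $\int_0^1v(tw_1)(\beta(ktw_1)-1)\,dt$ vanishes if $|w_1|<s_0$.
Otherwise it equals $w_1^{-1}\int_0^{w_1}v(s)(\beta(ks)-1)\,ds$, which tends
to zero uniformly.

Fix $k$ so large that $|\mu(f_k)-\mu(f)|\le\eps/2$, and that $f_k-f$,
$(u_k-u)(x_1)$ and $(|u_k|-|u|)(x_1)$ have ray norm at most $\eps/4$. Apply
Lemma~\ref{lem:blank} to $f_k$ and $u_k$, with tolerance $\eps/4$ and
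$\varrho=s_1/\eps$. Regarding $u$ and $u_k$ as functions of $x_1$, we have
\[
f'-f-u=(f'-f_k-\chi u_k)+(f_k-f)+(u_k-u)-(1-\chi)u_k .
\]
The first three terms have ray norm at most $\eps/4$ each. The last has ray
norm at most $\|u\|_\infty+\eps/4$. It is non-zero at $tw$ only if
$|tw|>s_1/\eps$ and $|tw_1|\le s_1$, which forces $|w_1|<\eps|w|$. \qed
\end{proof}

\subsection{Assembling images from ridges}

Let $\Sph$ be the unit sphere, with uniform probability measure $de$. A
\textbf{back-projection} is a function
\begin{equation}\label{eq:bp}
g(x)=\int_\Sph u(e,x\cdot e)\,de,\qquad
u\in C_c\bigl(\Sph\times(\R\setminus\{0\})\bigr).
\end{equation}

\begin{lem}\label{lem:bp}
The back-projections form a dense subspace of $\{g\in V:g(0)=0\}$. There are
$e_1,e_2,\ldots\in\Sph$, any $N$ of them linearly independent, such that for
$g$ as in (\ref{eq:bp}) the sums
$g_m(x)=\frac1m\sum_{i\le m}u(e_i,x\cdot e_i)$ converge to $g$ uniformly on
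$\R^N$.
\end{lem}

\begin{proof}
Independent uniform $e_i$ are almost surely in general position and
equidistributed. Their empirical means then converge uniformly over every
bounded equicontinuous family of functions on $\Sph$. This gives $g_m\to g$
uniformly on each ball $B_T$. Let $u(e,s)=0$ for $|s|>s_1$. For $|x|\ge T$,
\[
|u(e,x\cdot e)|\le\|u\|_\infty\bigl(2-T|e\cdot x|/(s_1|x|)\bigr)_+ .
\]
For fixed $T$ these majorants are equicontinuous in $e$, and their common mean
tends to zero as $T\to\infty$. Hence $g\in V$, and the convergence is uniform
on $\R^N$. Clearly $g(0)=0$.

For density we use the Cram\'er--Wold argument. Let a finite signed measure
$\sigma$ annihilate all back-projections. Taking $u(e,s)=a(e)v(s)$ and using
continuity in $e$, we get $\int v(x\cdot e)\,d\sigma(x)=0$ for all $e$ and all
$v\in C_c(\R\setminus\{0\})$. So every one-dimensional projection of $\sigma$
is supported at $0$. Then $\hat\sigma$ is constant, and $\sigma$ is a point
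mass at the origin. Density follows from the Hahn--Banach theorem. \qed
\end{proof}

\subsection{Conclusions in the general case}

\begin{thm}\label{thm:main}
Let $\La$ be a ray-continuous extractor on $\R^N$, $N\ge2$, that is not
pointwise on the images with $\|f\|_\infty<b$. Then there are $\eps,c>0$ such
that, for every large $K$, some two images bounded by $b$ form an
$(\eps,c,K)$-unstable pair. In particular, for all $1\le p<\infty$ and large
$K$,
\begin{equation}\label{eq:main}
L_p(\La,H_K)\ge\frac{\eps}{2b}\,(c\log K)^{1/p}.
\end{equation}
\end{thm}

\begin{proof}
The bound (\ref{eq:main}) follows directly from (\ref{eq:unstable}). For the
first claim, rescale intensities so that $b=1$. If the claim fails, then (S)
holds.

Let $\|f\|_\infty<1$, and choose $0<\gamma<1$ with
$\exp(\gamma)\|f\|_\infty<1$. Let $g$ be a back-projection (\ref{eq:bp}) with
$2\exp(\gamma)\|u\|_\infty<\gamma$. We show that
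\begin{equation}\label{eq:blind}
\mu(f+g)=\mu(f).
\end{equation}
Fix $m$, and take $e_1,\dots,e_m$ from Lemma~\ref{lem:bp}. By general
position, there is $0<\eps_m\le m^{-2}$ such that no $w$ satisfies
$|w\cdot e_i|<\eps_m|w|$ for $N$ different indices $i\le m$. Choose
$f_0\in C_c$ with $\|f_0\|_\infty\le\|f\|_\infty$ and
$\|f_0-f\|_\infty\le1/m$. For $i=1,\dots,m$, obtain $f_i$ from $f_{i-1}$ by
Lemma~\ref{lem:ridge}, with direction $e_i$, ridge $u(e_i,\cdot)/m$,
$\tau=\gamma/m$ and tolerance $\eps_m$. Every step is allowed, because by
induction
\[
\|f_i\|_\infty\le(1+\gamma/m)^i
\max\bigl(\|f\|_\infty,\ 2\|u\|_\infty/\gamma\bigr)<1 .
\]
Now sum (\ref{eq:ridge}) over $i$. For each $w$, at most $N-1$ of the
indicators are non-zero. Hence
\[
\ray{f_m-f_0-g_m}\le\frac{1+(N-1)\|u\|_\infty}{m},\qquad
|\mu(f_m)-\mu(f_0)|\le\frac1m .
\]
As $m\to\infty$, the first image of the chain tends to $f$ and the last tends
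to $f+g$ in the ray norm. Both are bounded by $1$, so ray continuity gives
(\ref{eq:blind}).

For an arbitrary back-projection $g$, (\ref{eq:blind}) applies to all small
multiples of $g$. So $s\mapsto\mu(f+sg)$ is locally constant, and therefore
constant, on the interval where $\|f+sg\|_\infty<1$. By the density statement
in Lemma~\ref{lem:bp}, $\mu(f)=\mu(f')$ for all $f,f'$ in the open unit ball
with $f(0)=f'(0)$. This contradicts the assumption on $\La$. \qed
\end{proof}

\begin{cor}\label{cor:main}
Let $N\ge2$ and $1\le p<\infty$.
\begin{enumerate}[(i)]
\item Every ray-continuous channel of an $SL_N$-covariant $L^p$-stable
extractor is pointwise.
\item Let $\La$ be as in Theorem~\ref{thm:main}, with $\La_h=\La$ for all
$h\in SL_N$. Then no $L^p$-stable operator $\La'$, of any kind, satisfies
$\|\La'f-\La f\|_\infty\le\eps/3$ for all $f\in C_c$ bounded by $b$.
\item Let $H$ be a connected Lie subgroup of $GL_2$ and let $p>2$. A
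ray-continuous, $L^p$-stable, non-pointwise extractor with $\La_h=\La$ for all
$h\in H$ exists if and only if $H$ does not contain $SL_2$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:channel} and (\ref{eq:main}). In (ii), we
would have $|\La'F-\La'F'|>\eps/3$ on the set on the left of
(\ref{eq:unstable}), for every large $K$, so $\La'$ is not stable. In (iii),
necessity is part (i). If $H$ does not contain $SL_2$, its Lie algebra has no
Levi factor, so $H$ is solvable. Take the CNN $f\mapsto|\psi\star f|$, with
$\psi=\partial_2\phi\ne0$ in the basis adapted to $H$, and max pool it over
$H$. The result is stable by the proof of Theorem~\ref{thm:groups}, and
ray-continuous by Lemma~\ref{lem:ray}. Its generator vanishes at $f=0$, but
not at every $f$ with $f(0)=0$. \qed
\end{proof}

The rate in Theorem~\ref{thm:main} is sharp in the plane for $p>2$. Moreover,
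the order of growth is the same for all CNNs, whatever their depth and
weights.

\begin{thm}\label{thm:rates}
For every non-constant CNN $\La$ on $\R^2$, as $K\to\infty$,
\[
L_1(\La,H_K)\asymp K,\qquad L_2(\La,H_K)\asymp\log K,\qquad
L_p(\La,H_K)\asymp(\log K)^{1/p}\quad(p>2),
\]
and $L_p(\La,H_K)=K^{2/p-1+o(1)}$ for $1<p<2$. The implied constants depend on
$\La$ and $p$.
\end{thm}

\begin{proof}
For $p\le2$, the lower bounds follow from Proposition~\ref{pro:linear} and
Lemma~\ref{lem:radial}. A non-constant CNN is not pointwise, by
(\ref{eq:cnn}), since $f(0)$ can be changed at arbitrarily small $L^1$ cost.
So Theorem~\ref{thm:main} gives the lower bound for $p>2$.

By (\ref{eq:cnn}), $L_p(\La,H_K)\le C\|M\|_p$ with $M=M_{1_{B_r},H_K}$. Each
ellipse $hB_r$, $h\in H_K$, lies in a rectangle of comparable area that points
in one of $\lceil K\rceil$ equally spaced directions. By theorems of
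Str\"omberg \cite{Str} and Katz \cite{Katz}, the maximal average over
rectangles in $n\ge2$ given directions has weak type $(2,2)$ norm
$O(\sqrt{\log n})$ and $L^2$ norm $O(\log n)$. This settles $p=2$, and
interpolating the weak type bound with $L^\infty$ settles $p>2$. Finally,
$hB_r\subset B_{r\sqrt K}$ gives $\|M\|_1\le CK$, and interpolation with $L^2$
covers $1<p<2$. \qed
\end{proof}

\begin{rem}
The restriction to $p<\infty$ is necessary. By (\ref{eq:cnn}), a CNN that is
max pooled over all of $GL_N$ is Lipschitz in the supremum norm. Each feature
value is then well behaved. What is unbounded is the area of the feature map
that a perturbation of unit area can corrupt.
\end{rem}

\section{Summary and conclusions}

We have shown that unbounded receptive fields and infinitely many channels
give affine covariance only at the cost of stability. Among ray-continuous
features, only pointwise non-linearities can be both stable and covariant to
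volume-preserving affine maps.

For networks built from planar CNNs, the dividing line is solvability.
Rotations combined with uniform scalings allow stable covariance. So do, for
$p>2$, all the affine maps that preserve one direction, such as the vertical
in an upright photograph. Rotations combined with shears do not.

These results concern the continuous model. Over a finite range of distortions
the loss of stability is polynomial for $p<2$ but only logarithmic for
$p\ge2$, so they do not rule out useful networks for moderate changes of
viewpoint. They also do not apply to aligning the whole input with one
transformation, as a spatial transformer on the input does \cite{STN}. We
leave open the classification of groups in higher dimensions, and whether
Theorem~\ref{thm:groups} extends from CNN channels to all non-pointwise
ray-continuous ones.

\appendix
\section{Appendix}

\subsection{Proof that uncountably many directions cause instability}
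\label{app:random}

For a function $v:\R\to\R$, let $E(v)$ be the union of the lines
$\{(x,y+xv(y)):x\in\R\}$ over $y\in\R$. For $0\le x\le X$, define $p_0=1$ and
$p_{n+1}=p_n-\frac{x}{2X}p_n^2$. Since $1/p_{n+1}-1/p_n$ lies between $x/(2X)$
and $x/X$,
\begin{equation}\label{eq:pn}
(1+nx/X)^{-1}\le p_n(x)\le\bigl(1+nx/(2X)\bigr)^{-1}.
\end{equation}

\begin{lem}\label{lem:random}
Let $\Sigma\subset\R$ be non-empty and without isolated points. For all
$n\ge0$ and $\eta>0$ there is a stationary random step function $v$, with
values in a fixed finite subset of $\Sigma$, such that
$|\Prob((x,y)\in E(v))-p_n(x)|\le\eta$ for all $0\le x\le X$ and all $y$.
\end{lem}

\begin{proof}
For $n=0$, take $v$ constant. For the inductive step, pick $v_0\ne v_1$ in
$\Sigma$. Cut $\R$ into intervals of length $X|v_1-v_0|$, assign them
alternately to sets $A_0$ and $A_1$, and shift this pattern uniformly at
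random over one period. Independently of this and of each other, take $v^0$
and $v^1$ from stage $n$, with accuracy $\delta$ and with $v^i$ taking values
in $\Sigma\cap(v_i-\delta,v_i+\delta)$. Let $v=v^i$ on $A_i$.

By stationarity it suffices to consider the point $(x,0)$. It lies in $E(v)$
exactly when $y=-xv^i(y)$ for some $i$ and some $y\in A_i$. Any solution of
$y=-xv^i(y)$ is within $X\delta$ of $-xv_i$. So, outside an event of
probability $O(\delta)$, the condition $y\in A_i$ can be replaced by the event
$Z_i=\{-xv_i\in A_i\}$. We have $\Prob(Z_i)=1/2$ and
$\Prob(Z_0\cap Z_1)=x/(2X)$. Inclusion--exclusion gives
\[
\Prob\bigl((x,0)\in E(v)\bigr)
=\tfrac12p_n+\tfrac12p_n-\tfrac{x}{2X}p_n^2+O(\delta),
\]
uniformly in $x$. Now take $\delta$ small. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:directions}]
After replacing $\kappa(t)$ and $\Omega$ by $\kappa(-t)$ and $-\Omega$ if
necessary, there are $0<a<X$ with $\int_a^X\kappa\ne0$. Choose $c_0>0$ and
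$0<\eps<\min(a,1)$ such that
\[
\Bigl|\int_{(a-x)/s}^{(X-x)/s}\kappa\Bigr|\ge c_0
\qquad\text{for }0\le x\le\eps,\ |s-1|\le\eps .
\]
By the Lindel\"of property, there is a non-zero $w_0\in\Omega$ such that every
neighbourhood of $w_0$ contains elements of $\Omega$ with uncountably many
directions. After a linear change of coordinates, $w_0=(1,0)$. The slopes
$v\in[-1,1]$ with $s(1,v)\in\Omega$ for some $|s-1|\le\eps$ form an
uncountable compact set. It contains a non-empty perfect set $\Sigma$.

Take $v$ from Lemma~\ref{lem:random}, and let $G$ be the indicator function of
$E(v)\cap([a,X]\times[-T-X,T+X])$. Through each point of
$E(v)\cap([0,\eps]\times[-T,T])$ passes a line of $E(v)$, and along that line
the operator has a response of modulus at least $c_0$. Only finitely many
$w\in\Omega$ are used, so a bound $L$ on $C_c$ would extend to this $G$. Take
$p$th powers and expectations, let $T\to\infty$, and then let $\eta\to0$. This
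gives
\[
c_0^p\int_0^\eps p_n(x)\,dx\le L^p\int_a^Xp_n(x)\,dx .
\]
By (\ref{eq:pn}), the left side has order $(\log n)/n$ and the right side is
$O(1/n)$, a contradiction. \qed
\end{proof}

\subsection{Proof that the overlap of a Besicovitch set can be prescribed}
\label{app:perron}

We modify Keich's form of the Perron tree \cite{Keich}. The pivots are placed
in $J$, and an exponential weight separates the lines away from $J$.

\begin{proof}[of Lemma~\ref{lem:perron}]
Let $d$ be the diameter of $J$. Cut the convex hull of $J$ into $n$
consecutive closed intervals $I_k$ of length $d/n$. Let $a_k$ be the least
point of $J$ that is at least $\min I_k$. Then $a_1\le\dots\le a_n$ and
$J\cap I_k\subset[a_k,a_k+d/n]$. For $j\in\{0,1\}^n$, put
\[
y_j(s)=\sum_{k=1}^nj_k\,r_k\,(s-a_k),\qquad
r_k=\frac D\delta\,2^{n-k}\exp\Bigl(\frac{a_n-a_k}{\delta}\Bigr)\le C2^{n-k}.
\]
The slopes lie in $[0,C2^n]$. Write $t_k=r_k|s-a_k|$.

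(i) Let $s\in J\cap I_k$. The values $y_j(s)$ lie within $\sum_{l\ge k}t_l$ of
a set of $2^{k-1}$ points, and $t_l\le C2^{n-l}(d/n+a_l-a_k)$. Set $a_l=a_n$
for $l>n$. The section of $\bigcup_jP_j$ at $s$ then has length at most
\[
C2^n\Bigl(2^{k-n}+\frac1n+\sum_{l\ge0}2^{-l}(a_{k+l}-a_k)\Bigr).
\]
Since $\sum_k(a_{k+l}-a_k)\le ld$, these bounds add up over $k$ to at most
$C2^n$. Multiplying by $|I_k|=d/n$ gives (i).

(ii) For $s\in U$, we have
$|s-a_{k+1}|\le|s-a_k|\,(1+(a_{k+1}-a_k)/\delta)$, and so $t_{k+1}\le t_k/2$.
If $i$ and $j$ first differ in digit $k$, then
\begin{equation}\label{eq:sep}
|y_i(s)-y_j(s)|\ge t_k-\sum_{l>k}t_l\ge t_n\ge D>2R .
\end{equation}

(iii) For $i\ne j$, consider the affine function
$g_i(t)=z_2+tw_2-y_i(z_1+tw_1)$. By (\ref{eq:sep}), $|g_i(0)|\ge D-R$. We need
only consider those $i$ for which $T_i=\{t\in\R:|g_i(t)|\le R\}$ meets
$[0,1]$. For these, $|g_i'|\ge D-2R\ge D/2$, so $|T_i|\le4R/D$. Also
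$|T_i|=(2R/D)|T_i^*|$, where $T_i^*=\{t\in\R:|g_i(t)|<D/2\}$.

The set $\{t\in[0,1]:z_1+tw_1\in U\}$ consists of at most $m_0$ closed
intervals. On each such interval $I$, the sets $T_i^*\cap I$ are disjoint by
(\ref{eq:sep}). The indices with $T_i^*\subset I$ contribute at most
$(2R/D)|I|$. Every other $T_i^*$ that meets $I$ contains an endpoint of $I$.
There are at most two of those, and they contribute at most $8R/D$. The total
is at most $2R/D+8m_0R/D\le10m_0R/D$. \qed
\end{proof}

\end{document}
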